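# When SURE Tuning Collapses Monte Carlo Bridge Regression: Sharp Thresholds for Wide Gaussian Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Loría and Bhadra (2022) fit Bridge regression by weighting $J$ prior draws of the local scales, and tune the global scale by minimizing Stein's unbiased risk estimate (SURE) on the same draws. We find the limiting error of this procedure for i.i.d. Gaussian designs with $p=n^{\gamma+o(1)}$, $1<\gamma<2$, standard Gaussian noise, a fixed signal-to-noise ratio, and coefficients drawn from the Bridge prior with exponent $\alpha\in(0,2)$. Consistency for the posterior mean has a sharp threshold at $\log J=L$, an explicit multiple of $n^2/p$. Suppose $\log J\sim m^2L$ with $0<m<1$. At the true global scale, the relative squared error has a limit law with mean $v(1-m)$, where $v$ is the variance of a normalized local scale. Tuning leaves this law unchanged if $\gamma>3/2$. If $\gamma<3/2$, tuning puts asymptotically all the weight on one draw, and the error tends to $v$, as it does for $J=1$. Since $v>1$ exactly when $\alpha<1$, the tuned non-convex Bridge estimate then predicts worse than the zero vector.

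## 1 Introduction

Given $y\in\mathbb R^n$ and $X\in\mathbb R^{n\times p}$, the Bayesian Bridge model (Polson et al., 2014) can be written as

$$y\mid\beta\sim\mathcal N(X\beta,I),\qquad \beta_i\mid\lambda_i\sim\mathcal N(0,\nu\lambda_i).$$

The local scales $\lambda_i$ are i.i.d., and their law makes the density of $\beta_i$ proportional to $\exp(-c|\beta_i|^\alpha)$ (West, 1987). Loría and Bhadra (2022) avoid Markov chains by drawing $J$ vectors of local scales from the prior and averaging the resulting ridge fits with likelihood weights. They keep the draws fixed while minimizing SURE over $\nu$.

Their Theorem 4 bounds the Monte Carlo variance at a fixed $\nu$ by $J^{-1}$ times a constant containing $\exp(\|y\|^2)$. We ask how far such a guarantee can be improved, and what tuning does to it. Three lines of earlier work are relevant.

1. **Sample sizes for importance sampling.** Bengtsson et al. (2008) prove weight collapse for Gaussian and product likelihoods when the sample is small relative to the dimension. Agapiou et al. (2017) relate the cost to an intrinsic dimension. Chatterjee and Diaconis (2018) place the threshold for $\log J$ at a Kullback–Leibler divergence when the log weight concentrates. These results concern a fixed target, and do not give the error of a specified estimator below the threshold.

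2. **The random energy model** (Derrida, 1981). Sums of random exponentials have stable limits (Ben Arous et al., 2005), which lead to Poisson–Dirichlet weights. Hunt et al. (2026) give a recent application to posterior weights. Krzakala and Martin (2002) study a variant in which a small change of temperature changes the dominant state.

3. **Optimizing an estimated criterion.** Tibshirani and Rosset (2019) study the optimism of minimized SURE. Kouw and Loog (2018) and McNamara et al. (2024) describe failures caused by optimizing importance-weighted objectives.

We work with i.i.d. Gaussian designs, $p=n^{\gamma+o(1)}$ for $1<\gamma<2$, and a spread-out signal of fixed strength. In this setting our contributions are:

1. A sharp threshold for $J$, and the limit law of the error below it.
2. An expansion showing that SURE, computed on fixed draws, rewards a small effective sample size.
3. A transition at $\gamma=3/2$. On one side, tuning removes the whole benefit of a subcritical Monte Carlo sample. On the other, it has no effect in the limit.

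To our knowledge, the last two have no counterpart in the works above. Section 2 treats the estimator at the true $\nu$, Section 3 treats tuning, and Section 4 discusses limitations. Proofs are in the Appendix.

## 2 A High-dimensional Framework for Monte Carlo Bridge Regression

Fix $\alpha\in(0,2)$. Let $T$ have density proportional to $t^{-1/2}$ times the positive $\alpha/2$-stable density. A local scale has the law of $T^{-1}/\mathbb E T^{-1}$, so that $\nu$ is the prior variance of $\beta_i$. The fourth moment of the exponential power law gives

$$v:=\operatorname{Var}(\lambda_i)=\frac{\Gamma(1/\alpha)\Gamma(5/\alpha)}{3\Gamma(3/\alpha)^2}-1.$$

Thus $v=1$ at $\alpha=1$ and $v=7.4$ at $\alpha=1/2$. Also, $v$ is strictly decreasing in $\alpha$. Indeed, $k(x)=x\Gamma'(x)/\Gamma(x)$ is strictly convex, and for $x=1/\alpha$ we have $x\frac{d}{dx}\log(1+v)=k(x)+k(5x)-2k(3x)>0$.

For $\lambda\in[0,\infty)^p$ and $\Lambda=\operatorname{diag}(\lambda)$, define

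$$V=I+\nu X\Lambda X^T,\quad r=V^{-1}y,\quad b=\nu\Lambda X^Tr,\quad H=-\tfrac12\log\det V-\tfrac12y^Tr.$$

Given $\lambda$, the posterior mean is $b$, the residual is $r$, and the log likelihood is $H$ up to a constant. Take $J$ independent prior draws of $\lambda$, independent of the data. A subscript $j$ denotes evaluation at draw $j$. Put

$$w_j(\nu)=\frac{e^{H_j}}{\sum_ke^{H_k}},\qquad \hat\beta(\nu)=\sum_jw_jb_j,\qquad Y(\nu)=\sum_jw_j^2.$$

Here $\hat\beta$ is the estimator of Loría and Bhadra, and $1/Y$ is the effective sample size. All results assume the following as $n\to\infty$, for a fixed $\nu_0>0$.

- **(A1)** $p=n^{\gamma+o(1)}$ with $1<\gamma<2$. The entries of $X$ are i.i.d. $\mathcal N(0,1/p)$, and $y=X\beta+\varepsilon$ with independent $\varepsilon\sim\mathcal N(0,I)$.
- **(A2)** Either $\beta$ is drawn from the Bridge prior with $\nu=\nu_0$, independently of $(X,\varepsilon)$, or it is deterministic with
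$$\|\beta\|^2/p=\nu_0+o(\sqrt{n/p}),\qquad \|\beta\|_\infty\le n^{o(1)}\sqrt{p/n}.$$
- **(A3)** $(\log J)/L\to m^2$ for some $m\in[0,\infty)$, where
$$s_0=1+\nu_0,\qquad \rho=\frac{\nu_0}{s_0},\qquad L=\frac{v\rho^2}{4}\,\frac{n^2}{p}.$$

Let $\mathcal W=\{\nu:|\nu-\nu_0|\le C_0\sqrt{n/p}\}$, for any fixed $C_0>0$. Two lemmas reduce the estimation error to $Y$.

**Lemma 1.** *Uniformly over $\nu\in\mathcal W$,*
$$\frac{\|\hat\beta(\nu)-\rho X^Ty\|^2}{\|\rho X^Ty\|^2}=vY(\nu)+o_P(1).$$

**Lemma 2.** *If $\beta$ is drawn from the prior, the exact posterior mean $\tilde\beta=\mathbb E[\beta\mid X,y]$ satisfies $\|\tilde\beta-\rho X^Ty\|=o_P(\|X^Ty\|)$.*

Appendices A.4 and A.5 contain the proofs. To describe the weights, let $\mathrm{PD}(m)$, for $0<m<1$, be the law of the ranked jumps of an $m$-stable subordinator on $[0,1]$, divided by their sum (Pitman and Yor, 1997). Let $Y_m$ be the sum of their squares. Then $0<Y_m<1$ almost surely.

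**Theorem 1.** *At the true scale, $\mathbb EY(\nu_0)\to(1-m)_+$. If $0<m<1$, the ranked weights $w_j(\nu_0)$ converge in law to $\mathrm{PD}(m)$, and $Y(\nu_0)$ converges in law to $Y_m$.*

The proof is in Appendix A.6. For $\gamma<3/2$ we cannot replace $H$ by a sum of independent terms with error $o(1)$. We instead obtain its local tail behavior by integration by parts in the local scales.

## 3 SURE for Monte Carlo Bridge Regression

The criterion of Loría and Bhadra is $\|y-X\hat\beta\|^2+2\operatorname{tr}\widehat{\operatorname{Var}}(X\beta\mid y)$, where the variance is that of the weighted mixture. Their Theorem 3 gives $\operatorname{Var}(X\beta\mid y,\lambda)=I-V^{-1}$. Hence

$$\mathrm{SURE}(\nu)=\sum_jw_jU_j+\frac12\sum_{j,k}w_jw_k\|r_j-r_k\|^2,\qquad U=\|r\|^2+2n-2\operatorname{tr}V^{-1}.\tag{1}$$

The second term vanishes when one draw has all the weight. The next theorem shows that the first term does not compensate for this.

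**Theorem 2.** *There is a random variable $A_n$, not depending on $\nu$, such that uniformly over $\nu\in\mathcal W$,*
$$\mathrm{SURE}(\nu)=A_n+\frac{n(\nu-\nu_0)^2}{s_0^3}-\frac{4L}{s_0}Y(\nu)+o_P(L).$$
*If $C_0$ is large enough, then with probability tending to one SURE attains its minimum over $(0,\infty)$, and every minimizer lies in $\mathcal W$.*

Appendix A.7 contains the proof.

### 3.1 The Effect of Tuning $\nu$

By Theorem 2, moving $\nu$ by $o(\sqrt{n/p})$ costs only $o(L)$, while a fixed increase in $Y$ gains a multiple of $L$. The dominant draws change when $\nu$ moves by about $\sqrt p/n$. These two distances agree at $p=n^{3/2}$, which suggests our main result.

**Theorem 3.** *Let $\hat\nu$ be a global minimizer of SURE. The following limits hold in probability.*

1. *$Y(\hat\nu)\ge Y(\nu_0)-o_P(1)$. In particular, $\max_jw_j(\hat\nu)\to1$ if $m=0$.*
2. *If $0<m<1$ and $\gamma<3/2$, then $\max_jw_j(\hat\nu)\to1$.*
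3. *If $0<m<1$ and $\gamma>3/2$, then $\sum_j|w_j(\hat\nu)-w_j(\nu_0)|\to0$.*
4. *If $m>1$, then $Y(\hat\nu)\to0$.*

The proof is in Appendix A.8. Combining the lemmas and theorems gives the error directly.

**Corollary 1.** *Let $\beta$ be drawn from the prior. The relative error $\mathcal E(\nu)=\|\hat\beta(\nu)-\tilde\beta\|^2/\|\tilde\beta\|^2$ has the following limits in law, where $\mathbb EY_m=1-m$.*

| Choice of $\nu$ | $m=0$ | $0<m<1$ | $m>1$ |
|---|---|---|---|
| True value $\nu_0$ | $v$ | $vY_m$ | $0$ |
| SURE, $3/2<\gamma<2$ | $v$ | $vY_m$ | $0$ |
| SURE, $1<\gamma<3/2$ | $v$ | $v$ | $0$ |

For a new observation, the posterior expected squared prediction error of $\hat\beta$ is
$$1+p^{-1}\operatorname{tr}\operatorname{Var}(\beta\mid X,y)+p^{-1}\|\hat\beta-\tilde\beta\|^2.$$
It exceeds that of the zero vector exactly when $\mathcal E>1$. For $\alpha<1$, $\gamma<3/2$ and $m<1$, the tuned estimate is therefore worse than zero with probability tending to one.

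### 3.2 The Number of Draws Required

Take $\beta$ from the prior and fix $\zeta\in(0,1)$. For every $\gamma\in(1,2)$, with the true or the tuned scale, $\lceil e^{(1+\zeta)L}\rceil$ draws give $\mathcal E\to0$, and $\lceil e^{(1-\zeta)L}\rceil$ draws do not. Polynomially many draws have the same limiting error as one draw.

The proofs are conditional on the data. They therefore also show that any bound $\mathbb E[\|\hat\beta(\nu_0)-\tilde\beta\|^2\mid X,y]\le C(X,y)/J$, valid for all $J$, must have $\log C(X,y)\ge(1-o_P(1))L$.

## 4 Conclusion

Under (A1)–(A3), the non-iterative Bridge estimator needs $\exp(\Theta(n^2/p))$ draws, with an explicit constant. For $\gamma<3/2$, tuning by SURE turns a gradual improvement in $J$ into an all-or-nothing transition.

The lower bound concerns this procedure. The estimation problem itself is easy here, by Lemma 2, and the differences in prediction risk have order $n/p$. Our assumptions do not cover the correlated designs and the few large coefficients in the experiments of Loría and Bhadra. We have not determined the tuned limit at $m=1$, or at $\gamma=3/2$ with $0<m<1$.

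## Appendix A: Proofs

### A.1 Typical Data and Typical Draws

Write $\eta=\sqrt{n/p}$ and $N=n^2/p=n\eta^2$, so that $L\asymp N$. Let $x_i$ be the columns of $X$, and put
$$z=X^Ty,\qquad \nu_*=\|y\|^2/n-1,\qquad a_i=\frac\rho2\left(\frac{z_i^2}{s_0}-\|x_i\|^2\right).$$
A vector drawn from the prior satisfies the deterministic conditions in (A2) with probability tending to one. We therefore condition on $\beta$, except in Appendix A.5.

**Lemma 3.** *With probability tending to one:*

1. *$\nu_*=\nu_0+o(\eta)$, $\|XX^T-I\|\le C\eta$, $\operatorname{tr}XX^T=n+O(N)$, and $\max_i|\|x_i\|^2-\eta^2|\le\eta^2n^{-1/2+o(1)}$.*
2. *For every set $S$ of at most $N$ columns, the singular values of $X_S$ lie in $[\eta/2,2\eta]$.*
3. *$\|z\|_\infty\le n^{o(1)}\eta$, $\|z\|^2=\|y\|^2+O(N)$, and $\sum_iz_i^4=(3+o(1))s_0^2N$.*

*Proof.* The first two parts follow from standard chi-squared and Gaussian singular value bounds (Vershynin, 2018). The union bound in part 2 uses $N\log p=o(n)$.

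Let $s_1=1+\|\beta\|^2/p$. Given $y$, the vector $z$ is Gaussian with mean $\|y\|^2\beta/(ps_1)$ and covariance $p^{-1}\|y\|^2(I-\beta\beta^T/(ps_1))$. Taking a square root of the covariance, we may write
$$z=p^{-1/2}\|y\|(\omega+\theta\beta),\qquad \omega\sim\mathcal N(0,I_p),\qquad |\theta|\le\frac{\|y\|}{s_1\sqrt p}+\frac{|\beta^T\omega|}{\|\beta\|^2}.$$
With probability tending to one, $|\theta|\le2\eta$. Then $\|\theta\beta\|_\infty\le n^{o(1)}$, $\|\theta\beta\|^2=O(n)$ and $\|\theta\beta\|_4^4=o(p)$. Part 3 follows from the corresponding estimates for $\omega$, together with $\beta^T\omega=O_P(\sqrt p)$ and $\sqrt p=o(n)$. ∎

Let $\Pi$ be the projection onto the span of $X_S$. For $|S|\le N$, Lemma 3 gives
$$\|a\|_\infty\le n^{o(1)}\eta^2,\qquad v\|a\|^2=2L+o(N),\qquad \|\Pi y\|+\|X_S\beta_S\|\le n^{o(1)}\sqrt{|S|}.\tag{2}$$

**Truncation.** The density $f$ of $\lambda_i$ is continuous and positive on $(0,\infty)$. The classical asymptotics of stable densities (Zolotarev, 1986, Section 2.5) give $f(x)\sim cx^{(\alpha-1)/2}$ at zero and $f(x)\sim cx^{c'}\exp(-c''x^{\alpha/(2-\alpha)})$ at infinity. In particular, $\mathbb P(\lambda_i>x)\le C\exp(-cx^{\alpha/2})$.

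Set $K=n^\epsilon$. Choose $\epsilon>0$ so small that $K^5\eta\to0$ and $K^5/N\to0$, and also $K^5\eta^2N\to0$ if $\gamma>3/2$. Let $q=\mathbb P(\lambda_i>K)$ and $\mu=\mathbb E[\lambda_i\mid\lambda_i\le K]$. For a draw $\lambda$, define
$$S=\{i:\lambda_i>K\},\quad \lambda_i^\circ=\lambda_i1_{i\notin S},\quad u_i=\lambda_i^\circ-1,\quad \xi_i=(\lambda_i-\mu)1_{i\notin S}.$$

We use the Stein kernel (Stein, 1986) of the truncated law:
$$\tau(x)=\frac{1_{x\le K}}{f(x)}\int_x^K(t-\mu)f(t)\,dt,\qquad \tau_i=\tau(\lambda_i).$$
For $x\le K$, the integral also equals $\int_0^x(\mu-t)f(t)\,dt$. The asymptotics of $f$ thus give $0\le\tau(x)\le C(1+x)^2$, uniformly in $n$. Integration by parts yields
$$\mathbb E[\xi_i\varphi]=\mathbb E[\tau_i\partial_i\varphi]\tag{3}$$
for bounded $\varphi$ with a bounded continuous derivative in $\lambda_i\in(0,K]$. In particular, $\bar\tau:=\mathbb E\tau_i=\mathbb E\xi_i^2\to v$. Finally, put
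$$D=X\operatorname{diag}(\lambda^\circ)X^T-I,\qquad F=X\operatorname{diag}(\tau_i/\bar\tau)X^T-I,$$
$$\ell=\sum_ia_i\xi_i,\qquad g=p^{-1/2}\sum_i\xi_i,\qquad R=K^2\eta N+n^{o(1)}|S|.$$

Call an event *negligible* if its probability given the data is at most $Ce^{-ML}$, where $M=2m^2+5$. Below, "const" denotes a quantity that may depend on the data, but not on the draws or on $\nu$.

**Lemma 4.** *With probability tending to one over the data, a draw satisfies the following outside a negligible event.*

1. *$|S|\le NK^{-\alpha/3}$ and $\max_i\lambda_i\le n^{4/\alpha}$. In particular, $R=o(N)$.*
2. *$\|D\|\le CK\eta$ and $\|\Pi Dy\|\le CK\eta\sqrt N+\sqrt{|S|}$.*
3. *For $A\in\{D,F\}$, each of $y^TAy$, $\operatorname{tr}A$, $\|Ay\|^2$ and $\|A\|_F^2$ is $O(N)$. Also $\ell=O(N)$.*
4. *Each of $\|Dy\|^2$, $\|D\|_F^2$ and $\operatorname{tr}D-\sqrt Ng$ equals $\mathrm{const}+O(R)$.*
5. *$\sum a_i^2\tau_i=2L+o(N)$, $\sum\tau_i\le Cp$, and $\sum u_i^2z_i^2=v\|z\|^2+o(n)$.*

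*Outside a negligible event, two independent draws satisfy*
$$\|(D-D')y\|^2=2vs_0N+o(N),\qquad \sum_iu_iu_i'z_i^2=o(n).\tag{4}$$

*Proof.* Part 1 follows from the tail bound and $\mathbb P(|S|\ge k)\le(pq)^k$.

For part 2, fix $\lambda$ with $|S|\le N$ and $|p^{-1}\sum\lambda_i^\circ-1|\le\eta$. The other draws are negligible, by part 1 and Hoeffding's inequality. Now regard the data as random. Bernstein's inequality for weighted chi-squared variables and a $1/4$-net of the sphere give $\|D\|\le CK\eta$, except with probability $2e^{-n}$.

Put $y'=y-X_S\beta_S$. The vector $Dy'$ is independent of $X_S$, whose span is uniformly distributed and has dimension at most $N$. Hence $\|\Pi Dy'\|\le C\eta\|Dy'\|$, except with probability $Ce^{-2ML}$. By Fubini's theorem and Markov's inequality, for data of probability tending to one, these two bounds fail only for a negligible set of $\lambda$. Using (2),
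$$\|\Pi Dy\|\le C\eta\|D\|\sqrt n+\|D\|n^{o(1)}\sqrt{|S|},$$
which proves part 2.

From now on the data are fixed. The linear statistics in part 3 have mean and variance $O(N)$ by Lemma 3, and their independent summands are uniformly $o(1)$. Bernstein's inequality bounds them.

For the norms, we use Talagrand's (1995) convex concentration inequality in the following form. If $\omega$ has independent coordinates bounded by $K'$, and $\Phi$ is the Euclidean norm of an affine map with Lipschitz constant $l$, then
$$\mathbb P\left(|\Phi(\omega)-(\mathbb E\Phi^2)^{1/2}|>CK'l(1+t)\right)\le4e^{-t^2}.$$
The map $\omega\mapsto X\operatorname{diag}(\omega)z$ has $l\le\|X\|\|z\|_\infty\le n^{o(1)}\eta$. In Frobenius norm, the map $\omega\mapsto X\operatorname{diag}(\omega)X^T$ has $l^2\le\max_i\|X^Tx_i\|^2\le C\eta^2$. The mean squares in part 3 are $O(N)$, and
$$\mathbb E\|(D-D')y\|^2=2\operatorname{Var}(\lambda_1^\circ)\sum_iz_i^2\|x_i\|^2=2vs_0N+o(N).$$
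Take $t^2=ML$, with $K'=K$ for $D$ and $K'=CK^2$ for $F$. This proves all the assertions about norms.

The remaining claims follow from Hoeffding's inequality. Outside a negligible event,
$$\operatorname{tr}D-\sqrt Ng=\mathrm{const}+\sum_i(\|x_i\|^2-\eta^2)\xi_i+O(|S|),$$
and the sum is at most $n^{o(1)}K\eta\sqrt N$ in absolute value. The three sums in part 5 deviate from their means by at most $n^{o(1)}K^2\eta^2N$, $CK^2n$ and $CK^2N$, respectively. The last sum in (4) deviates by at most $CK^2N$. ∎

We now fix a sequence of data satisfying Lemmas 3 and 4, and take probabilities over the draws. Let $G$ be the set of draws satisfying parts 1–5. Let $\mathcal G$ be the event that all $J$ draws lie in $G$ and all distinct pairs satisfy (4). Then $\mathbb P(\mathcal G^c)\le e^{-4L}$ eventually.

We have
$$\partial_iH=\frac\nu2\left[(x_i^Tr)^2-x_i^TV^{-1}x_i\right].\tag{5}$$
Since $V\succeq I$, the quantities $|\partial_iH|$, $|\ell|$, $|g|$ and $\tau_i$ are at most $n^C$ for every draw and every $\nu\in\mathcal W$. This controls the contribution of negligible events to the expectations below.

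### A.2 Expansions for One Draw

Write $s=1+\nu$ and $\kappa=\nu/s$. Define
$$U^0(\nu)=\frac{\|y\|^2}{s^2}+2n-\frac{2n}s,\qquad t_\nu=(\nu-\nu_*)\sqrt N,\qquad c_*=\frac{v\nu_0}{2s_0^2},$$
$$\Theta_\ell=\sum_ia_i\tau_i\partial_iH,\qquad \Theta_g=p^{-1/2}\sum_i\tau_i\partial_iH.$$

**Lemma 5.** *On $G$, uniformly over $\nu>0$, we have $U=U^0(\nu)+O(N)$ and $\|r-y/s\|=O(\sqrt N)$. Uniformly over $G$ and $\nu\in\mathcal W$,*
$$r=\frac ys-\frac\rho{s_0}Dy+o(\sqrt N),\qquad b=\rho\operatorname{diag}(\lambda^\circ)z+o(\sqrt n),\tag{6}$$
$$H=h_0(\nu)+\ell+O(R),\qquad U=U^0(\nu)+\mathrm{const}-4\ell/s_0+O(R),\tag{7}$$
$$\partial_\nu H=h_1(\nu)+c_1(\nu)\ell+c_2(\nu)\sqrt Ng+O(R),\tag{8}$$
$$\Theta_\ell=2L+o(L),\qquad \Theta_g=-(c_*+o(1))t_\nu+O(K^2\eta^2\sqrt N).\tag{9}$$
*Vector errors are in Euclidean norm. The functions $h_0,h_1,c_1,c_2$ do not depend on the draw, and $c_1,c_2=O(1)$.*

*Proof.* Put $B=(I+\kappa D)^{-1}$. Since $V/s=B^{-1}+\kappa X_S\Lambda_SX_S^T$, Woodbury's identity gives
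$$sV^{-1}=B-B\Delta B,\qquad \Delta=\Pi\Delta\Pi,\qquad 0\preceq\Delta\preceq B^{-1}\preceq2I.$$
For $k=1,2$, we have $\|(B^k-I+k\kappa D)y\|\le C\|D\|\|Dy\|$. By (2) and Lemma 4,
$$\|\Pi B^ky\|^2\le n^{o(1)}|S|+CK^2\eta^2N.\tag{10}$$
The term $B\Delta B$ therefore changes $sy^Tr$, $s^2\|r\|^2$ and $s\operatorname{tr}V^{-1}$ by $O(R)$. The coordinates in $S$ increase $\log\det V$ by at most $C|S|\log n$.

Expand $B$ to second order. The remainders are bounded by $C\|D\|(\|Dy\|^2+\|D\|_F^2)=O(R)$. Uniformly over $\nu>0$, this gives
$$\begin{aligned}
sy^Tr&=\|y\|^2-\kappa y^TDy+\kappa^2\|Dy\|^2+O(R),\\
s^2\|r\|^2&=\|y\|^2-2\kappa y^TDy+3\kappa^2\|Dy\|^2+O(R),\\
s\operatorname{tr}V^{-1}&=n-\kappa\operatorname{tr}D+\kappa^2\|D\|_F^2+O(R),\\
\log\det V&=n\log s+\kappa\operatorname{tr}D-\tfrac12\kappa^2\|D\|_F^2+O(R).
\end{aligned}\tag{11}$$
In the same way, $sr=y-\kappa Dy+o(\sqrt N)$ and $\|sV^{-1}-I\|_F=O(\sqrt N)$. This proves the claims for all $\nu>0$, and the first half of (6).

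Now let $\nu\in\mathcal W$. Since $\|\nu r-\rho y\|=O(\sqrt N)$, the error in the formula for $b$ outside $S$ is $O(K\sqrt N)=o(\sqrt n)$. On $S$,
$$X_Sb_S=(V-sB^{-1})r=\Delta By.$$
Lemma 3 and (10) give $\|b_S\|=o(\sqrt N/\eta)=o(\sqrt n)$, which completes (6).

In the terms involving $D$, replacing $\nu$ by $\nu_0$ in the coefficients costs $O(\eta N)$. Moreover,
$$\frac\rho2\left(\frac{y^TDy}{s_0}-\operatorname{tr}D\right)=\mathrm{const}+\ell+O(|S|).$$
Together with (11) and part 4 of Lemma 4, this proves (7). It also proves (8), because $2\nu\,\partial_\nu H=y^Tr-\|r\|^2-n+\operatorname{tr}V^{-1}$.

For (9), let $A=X\operatorname{diag}(a_i\tau_i)X^T$, so that $\|A\|\le n^{o(1)}K^2\eta^2$. By (5), $\Theta_\ell=\frac\nu2(r^TAr-\operatorname{tr}V^{-1}A)$. Replacing $r$ by $y/s_0$ and $V^{-1}$ by $I/s_0$ costs $O(\|A\|\sqrt{nN})=o(N)$. The result is $(\nu/\nu_0)\sum a_i^2\tau_i=2L+o(N)$.

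Finally,
$$\sqrt p\,\Theta_g=\frac{\nu\bar\tau}2\left(\|r\|^2-\operatorname{tr}V^{-1}+r^TFr-\operatorname{tr}V^{-1}F\right).$$
By (11), $\|r\|^2-\operatorname{tr}V^{-1}=-n(\nu-\nu_*)/s^2+O(N)$. Expand the other two terms around $r=y/s$ and $V^{-1}=I/s$. Part 3 of Lemma 4 and $\|F\|\le CK^2$ show that they are $O(K^2N)$. Since $n/\sqrt p=\sqrt N$, we obtain (9). ∎

### A.3 Three Lemmas on the Weights

Let $\mathbb Q_\nu$ be the law of a draw selected according to the weights, so that $\mathbb Q_\nu\varphi=\mathbb E\sum_jw_j(\nu)\varphi_j$. The first lemma is the usual counting argument for the random energy model.

**Lemma 6.** *The variable $\ell/(2L)$ satisfies a large deviation principle with speed $L$ and rate function $x^2$. Furthermore,*
$$\mathbb E\sup_{\nu\in\mathcal W}\sum_jw_j(\nu)\left|\frac{\ell_j}{2L}-\min(m,1)\right|\to0.$$
*If $m>1$, then $\sup_{\nu\in\mathcal W}\max_jw_j(\nu)\to0$ in probability.*

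*Proof.* The summands of $\ell$ are centered and uniformly $o(1)$. By (2), $\log\mathbb Ee^{t\ell}=t^2L+o(L)$ for each fixed $t$. The Gärtner–Ellis theorem (Dembo and Zeitouni, 1998) gives the first claim.

Fix $\zeta>0$. With probability tending to one, all the $\ell_j/(2L)$ lie in $[-m-\zeta,m+\zeta]$. This gives the second claim, in probability, when $m=0$.

For $m>0$, partition this range into short intervals $I$. The number of draws in $I$ is binomial with mean $\exp\{L(m^2-\inf_Ix^2)+o(L)\}$. With probability tending to one, it is at most $L$ times its mean, and at least half its mean if $\inf_Ix^2<m^2$. On $\mathcal G$, (7) gives $w_j\propto\exp(\ell_j+o(L))$ uniformly. Refining the partition and letting $\zeta\downarrow0$, the weights concentrate at the maximizer of $2x-x^2$ on $[-m,m]$, which is $\min(m,1)$. Convergence in mean follows because $\ell=O(L)$ on $G$.

If $m>1$, the same count gives $\sum_je^{\ell_j}=e^{(m^2+1)L+o_P(L)}$, whereas $\max_je^{\ell_j}\le e^{2mL+o_P(L)}$. This proves the last claim. ∎

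**Lemma 7.** *Let $0<m<1$. Define $W=\exp(H-h_0(\nu)-h)$, where $h=h(\nu)$ is chosen so that $J\,\mathbb E(1-e^{-W})=1$. Then $h=2mL+o(L)$, and*
$$J\,\mathbb E(1-e^{-\theta W})=\theta^{m+o(1)}\tag{12}$$
*uniformly over $\nu\in\mathcal W$ and $|\log\theta|\le\log^2n$. Consequently, for each fixed $x>0$,*
$$J\,\mathbb P(W>x)\to x^{-m}/\Gamma(1-m).\tag{13}$$

*Proof.* Let $\phi(x)=1-\exp(-e^x)$, so that $\phi(x)\asymp\min(e^x,1)$ and $0<\phi'\le\phi$. The function $\Psi(x)=\mathbb E\phi(H-h_0-x)$ decreases continuously from $1$ to $0$. Thus $h$ is well defined for large $n$.

Take any sequences $\nu\in\mathcal W$ and $x=2wL+o(L)$, with $w\in(0,1)$ fixed. By (7), Lemma 6 and Varadhan's lemma,
$$L^{-1}\log\Psi(x)\to\sup_t\{2\min(t-w,0)-t^2\}=-w^2.$$
The set $G^c$ has exponentially smaller probability. It follows that $h=2mL+o(L)$.

The supremum is attained only at $t=w$. For each $\zeta>0$, draws with $|\ell/(2L)-w|>\zeta$ therefore contribute an exponentially small fraction of $\Psi(x)$. For $x=h+o(L)$, this gives
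$$\mathbb E[\ell\,\phi(H-h_0-x)]=(2mL+o(L))\Psi(x).$$
By (3) and (9), the left side also equals
$$\mathbb E[\Theta_\ell\,\phi'(H-h_0-x)]=-2L\Psi'(x)+o(L)\Psi(x).$$
Hence $(\log\Psi)'(x)=-m+o(1)$. The sequences were arbitrary, so this holds uniformly over $\nu\in\mathcal W$ and $|x-h|\le\log^2n$. Integration proves (12).

The left side of (12) equals $\theta\int_0^\infty e^{-\theta x}J\,\mathbb P(W>x)\,dx$. The continuity theorem for Laplace transforms (Feller, 1971, XIII.1) and monotonicity of the tail give (13). ∎

The next lemma shows that well separated values of $\nu$ select draws with different values of $g$.

**Lemma 8.** *If $0<m<1$, then uniformly over $\nu\in\mathcal W$,*
$$\mathbb Q_\nu|g+c_*mt_\nu|\le C+CK^2\eta^2\sqrt N+o(|t_\nu|).$$

*Proof.* Write $Z=g+c_*t_\nu\ell/(2L)=\sum_ie_i\xi_i$, and put $\Theta=\Theta_g+c_*t_\nu\Theta_\ell/(2L)$. On $G$ we have $\sum e_i^2\tau_i\le C$. The leading terms in (9) cancel, so on $G$,
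$$|\Theta|\le\epsilon_\nu:=CK^2\eta^2\sqrt N+o(|t_\nu|).$$
Apply (3) to $w_jZ_j$, in each coordinate of draw $j$. Summing with coefficients $e_i$ gives
$$\mathbb E[w_jZ_j^2]=\mathbb E\Big[w_j\sum_ie_i^2\tau_{ji}\Big]+\mathbb E[w_j(1-w_j)Z_j\Theta_j].$$
Summing over $j$ gives $\mathbb Q_\nu Z^2\le C+\epsilon_\nu\mathbb Q_\nu|Z|$, and hence $\mathbb Q_\nu|Z|\le C+\epsilon_\nu$. By Lemma 6, replacing $\ell/(2L)$ by $m$ costs $o(|t_\nu|)$. ∎

### A.4 Proof of Lemma 1

On $\mathcal G$, (6) gives
$$\hat\beta-\rho z=\rho\sum_jw_j\operatorname{diag}(u^{(j)})z+o(\sqrt n),$$
where $u^{(j)}$ is the vector $u$ for draw $j$. By Lemma 4, the vectors in this sum have squared norms $v\|z\|^2+o(n)$ and pairwise inner products $o(n)$, uniformly. Since $\sum_jw_j=1$ and $\|z\|^2\sim s_0n$, the result follows. ∎

### A.5 Proof of Lemma 2

Here expectations are over the full model. Reveal the true local scales $\lambda_k$ for $k\ne i$, and let $V_{-i}=I+\nu_0\sum_{k\ne i}\lambda_kx_kx_k^T$. The information about $\beta_i$ is then that of observing $\sqrt{\theta_i}\beta_i+\mathcal N(0,1)$, where $\theta_i=x_i^TV_{-i}^{-1}x_i$.

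For a centered signal with variance $\nu_0$ and all moments finite, the minimum mean squared error in this problem is $\nu_0-\nu_0^2\theta+O(\theta^2)$ as $\theta\to0$ (Guo et al., 2011). It is nonnegative for all $\theta$, so Jensen's inequality gives
$$\mathbb E\tilde\beta_i^2\le\nu_0^2\mathbb E\theta_i+C\,\mathbb E\theta_i^2.$$
We have $\mathbb E\theta_i^2\le\mathbb E\|x_i\|^4=O(\eta^4)$. Independence of the summands gives $\mathbb E\|V_{-i}-s_0I\|_F^2=O(N)$. Therefore $p\,\mathbb E\theta_i=\mathbb E\operatorname{tr}V_{-i}^{-1}=n/s_0+O(\sqrt{nN})$, and so $\mathbb E\|\tilde\beta\|^2\le\rho\nu_0n+o(n)$.

Also, $\mathbb E\tilde\beta^Tz=\mathbb E\beta^Tz=\nu_0n$ and $\mathbb E\|z\|^2=s_0n+o(n)$. Expanding the square gives $\mathbb E\|\tilde\beta-\rho z\|^2=o(n)$. Lemma 3 gives $\|z\|^2/n\to s_0$ in probability, which completes the proof. ∎

### A.6 Proof of Theorem 1

Apply (3) to $w_j$, as in the usual integration by parts for spin glass overlaps:
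$$\mathbb E\sum_jw_j\ell_j=\mathbb E\sum_jw_j(1-w_j)\Theta_{\ell,j}.$$
By Lemma 6, the left side is $2L\min(m,1)+o(L)$. By (9), the right side is $2L(1-\mathbb EY)+o(L)$. This proves the first claim.

Let $0<m<1$. By (13), the points $W_j$ converge on $(0,\infty]$ to a Poisson process with intensity $mx^{-m-1}dx/\Gamma(1-m)$. By (12), for fixed $\zeta>0$,
$$\limsup J\,\mathbb E[W;W<\zeta]\le\limsup2\zeta J\,\mathbb E(1-e^{-W/\zeta})=2\zeta^{1-m}.$$
The ranked points therefore converge in law in the space of summable sequences. Their limit is the sequence of jumps of an $m$-stable subordinator. Normalizing proves the remaining claims. ∎

### A.7 Proof of Theorem 2

Work on $\mathcal G$. By (1) and Lemma 5, $\mathrm{SURE}(\nu)=U^0(\nu)+O(N)$ uniformly over $\nu>0$. With $s_*=1+\nu_*$,
$$U^0(\nu)=U^0(\nu_*)+ns_*(1/s-1/s_*)^2.$$
For large $C_0$, SURE is thus larger everywhere outside $\mathcal W$ than at $\nu_*\in\mathcal W$. Continuity gives the claim about minimizers.

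On $\mathcal W$, the last term equals $n(\nu-\nu_0)^2/s_0^3+o(N)$. By (7) and Lemma 6,
$$\sum_jw_jU_j=U^0(\nu)+\mathrm{const}-8L\min(m,1)/s_0+o_P(L)$$
uniformly. By (4) and (6), $\|r_j-r_k\|^2=8L/s_0+o(L)$ uniformly over $j\ne k$. The second term of (1) is therefore $4L(1-Y)/s_0+o(L)$. ∎

### A.8 Proof of Theorem 3

Choose $C_0$ as in Theorem 2. That theorem implies
$$Y(\hat\nu)\ge Y(\nu)-o_P(1)\quad\text{for every sequence }\nu=\nu_0+o(\eta).\tag{14}$$
Since $\max_jw_j\ge Y$, part 1 follows from (14) and Theorem 1. Part 4 follows from Lemma 6.

**Part 2.** We find a value of $\nu$ near $\nu_0$ at which one draw dominates.

Put $\delta=\eta/\log n$ and $t=\delta\sqrt N$. Then $t\to\infty$ because $\gamma<3/2$, and $K^2\eta^2\sqrt N=o(t)$. Fix an integer $d$ and a number $\theta>1$. For $k=1,\dots,d$, let $\nu_k=\nu_*+k\delta$, let $W^{(k)}$ be the variable of Lemma 7 at $\nu_k$, and define
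$$I_k=\{\lambda:|g+c_*mkt|<c_*mt/3\},\qquad E_k=I_k\cap\{W^{(k)}>\theta^2\}.$$
The sets $I_k$ are disjoint, and $\mathbb Q_{\nu_k}(I_k^c)\to0$ by Lemma 8.

If $W_1^{(k)}\ge1$, then $w_1(\nu_k)\ge\exp(-\sum_{j\ge2}W_j^{(k)})$. The right side is independent of the first draw and has mean $(1-1/J)^{J-1}\ge e^{-1}$. Hence
$$J\,\mathbb P(W^{(k)}>\theta^2,\ I_k^c)\le e\,\mathbb Q_{\nu_k}(I_k^c)\to0.$$
By (13) and disjointness, the union $E=\bigcup_kE_k$ satisfies $J\,\mathbb P(E)\to d\theta^{-2m}/\Gamma(1-m)$.

Condition on $j$ being the index of the first draw in $E$, and on that draw lying in $E_k$. The other draws remain independent. Each has density at most $1/\mathbb P(E^c)\le2$ with respect to the prior. By Markov's inequality and (12), the conditional probability that $\sum_{j'\ne j}W_{j'}^{(k)}>\theta$ is at most
$$2J\,\mathbb E\min(W^{(k)}/\theta,1)\le4\theta^{-m}+o(1).$$
If this sum is at most $\theta$, then $w_j(\nu_k)\ge\theta/(1+\theta)$. We conclude that
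$$\liminf\mathbb P\left(\max_{k\le d}Y(\nu_k)\ge\frac{\theta^2}{(1+\theta)^2}\right)\ge1-\exp\left(-\frac{d\theta^{-2m}}{\Gamma(1-m)}\right)-4\theta^{-m}.$$
Apply (14) to $\nu_1,\dots,\nu_d$. Letting $d\to\infty$ and then $\theta\to\infty$ gives $Y(\hat\nu)\to1$.

**Part 3.** Now $K^5\eta^2N\to0$. We first establish three bounds under $\mathbb Q_\nu$, uniformly over $\mathcal W$.

First, $|t_\nu|\le C\eta\sqrt N\to0$, so Lemma 8 gives $\mathbb Q_\nu|g|\le C$.

Second, take $\theta=\exp(\log^2n)$ and $\zeta=(1-m)/2$. Three applications of (12) give
$$\mathbb P\Big(\max_jW_j>\theta\Big)\le\theta^{-m+o(1)},\qquad \mathbb E\sum_jW_j1_{W_j<1/\theta}\le\theta^{m-1+o(1)},$$
$$\mathbb P\Big(\sum_jW_j<\theta^{-\zeta}\Big)\le e\,\mathbb E\exp\Big(-\theta^\zeta\sum_jW_j\Big)\le e\exp(-\theta^{\zeta m+o(1)}).$$
Since $\zeta+m-1<0$, the probability $\mathbb Q_\nu(|\log W|>\log^2n)$ is smaller than every power of $1/n$. On $G$ we have $|\log W|=O(N)$. Thus $\mathbb Q_\nu[|\log W|;G]\le2\log^2n$.

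Third, we show that selected draws rarely have $S\ne\emptyset$. The density of $\mathbb Q_\nu$ with respect to the prior is $\psi(H)$, where
$$\psi(x)=J\,\mathbb E\frac{e^x}{e^x+\sum_{j\ge2}e^{H_j}}.$$
This function is increasing, and $\psi(x+x')\le e^{x'}\psi(x)$ for $x'\ge0$. Obtain $\lambda'$ from $\lambda$ by resampling the coordinates in $S$ from the prior conditioned on $(0,K]$. Then $\lambda'$ is independent of $S$, and $\mathbb E\psi(H(\lambda'))\le1/\mathbb P(S=\emptyset)\le2$.

For $\lambda\in G$ with $S\ne\emptyset$, (10) and monotonicity of the determinant give $H(\lambda)\le H(\lambda^\circ)+n^{o(1)}|S|$. By (5), $\partial_iH\ge-C\eta^2$ everywhere, so $H(\lambda^\circ)\le H(\lambda')+|S|$. Therefore
$$\mathbb Q_\nu(G,\ S\ne\emptyset)\le2\,\mathbb E[e^{n^{o(1)}|S|};S\ne\emptyset]\le2\left[(1+qe^{n^{o(1)}})^p-1\right].$$
As $q\le C\exp(-cn^{\epsilon\alpha/2})$, this is smaller than every power of $1/n$. Thus $\mathbb Q_\nu[R;G]\le K^2\eta N+o(1)$.

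By (7) and (8), there is a function $c(\nu)$, not depending on the draw, such that on $G$,
$$|\partial_\nu H-c(\nu)|\le C\left(|\log W|+\sqrt N|g|+R\right).$$
Differentiating the weights gives $\sum_j|\partial_\nu w_j|\le2\sum_jw_j|\partial_\nu H_j-c(\nu)|$. Integrate over $\mathcal W$ and use the three bounds:
$$\mathbb E\Big[\sup_{\nu\in\mathcal W}\sum_j|w_j(\nu)-w_j(\nu_0)|;\ \mathcal G\Big]\le C\eta\left(\log^2n+\sqrt N+K^2\eta N\right)\to0.$$
Since $\mathcal G$ holds and $\hat\nu\in\mathcal W$ with probability tending to one, part 3 follows. ∎

## References

Agapiou, S., Papaspiliopoulos, O., Sanz-Alonso, D., and Stuart, A. M. (2017). Importance sampling: intrinsic dimension and computational cost. *Statistical Science*, 32.

Ben Arous, G., Bogachev, L. V., and Molchanov, S. A. (2005). Limit theorems for sums of random exponentials. *Probability Theory and Related Fields*, 132.

Bengtsson, T., Bickel, P., and Li, B. (2008). Curse-of-dimensionality revisited: collapse of the particle filter in very large scale systems. *IMS Collections*, 2.

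Chatterjee, S. and Diaconis, P. (2018). The sample size required in importance sampling. *Annals of Applied Probability*, 28.

Dembo, A. and Zeitouni, O. (1998). *Large Deviations Techniques and Applications*. Springer.

Derrida, B. (1981). Random-energy model: an exactly solvable model of disordered systems. *Physical Review B*, 24.

Feller, W. (1971). *An Introduction to Probability Theory and Its Applications*, Vol. II. Wiley.

Guo, D., Wu, Y., Shamai, S., and Verdú, S. (2011). Estimation in Gaussian noise: properties of the minimum mean-square error. *IEEE Transactions on Information Theory*, 57.

Hunt, H., Kamb, M., and Ganguli, S. (2026). An exact information theory of generalization phase transitions in Bayesian diffusion models. arXiv:2607.08041.

Kouw, W. M. and Loog, M. (2018). Effects of sampling skewness of the importance-weighted risk estimator on model selection. arXiv:1804.07344.

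Krzakala, F. and Martin, O. C. (2002). Chaotic temperature dependence in a model of spin glasses. *European Physical Journal B*, 28.

Loría, J. and Bhadra, A. (2022). SURE-tuned Bridge regression. arXiv:2212.02709.

McNamara, D., Loper, J., and Regier, J. (2024). Sequential Monte Carlo for inclusive KL minimization in amortized variational inference. arXiv:2403.10610.

Pitman, J. and Yor, M. (1997). The two-parameter Poisson–Dirichlet distribution derived from a stable subordinator. *Annals of Probability*, 25.

Polson, N. G., Scott, J. G., and Windle, J. (2014). The Bayesian bridge. *Journal of the Royal Statistical Society B*, 76.

Stein, C. (1986). *Approximate Computation of Expectations*. IMS.

Talagrand, M. (1995). Concentration of measure and isoperimetric inequalities in product spaces. *Publications Mathématiques de l'IHÉS*, 81.

Tibshirani, R. J. and Rosset, S. (2019). Excess optimism: how biased is the apparent error of an estimator tuned by SURE? *Journal of the American Statistical Association*, 114.

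Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

West, M. (1987). On scale mixtures of normal distributions. *Biometrika*, 74.

Zolotarev, V. M. (1986). *One-dimensional Stable Distributions*. American Mathematical Society.
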